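# Implementing Asymmetric Optima in Social Computing: Anonymous Contests with Noisy Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A best contribution mechanism pays one reward for the answer it selects and a smaller reward for every other answer. Ghosh and Hummel showed that when $n$ agents with i.i.d. abilities choose only whether to contribute, such a contest can induce the *common* strategy that the site owner likes best. An owner with a search cost, however, may want identical users to behave differently. How much does a common strategy lose, and can a contest that ignores identities recover the loss?

We first determine the worst-case loss. For every nonnegative objective that is nondecreasing in quality, the best common strategy earns at least a $b_n\sim\sqrt{2/(\pi n)}$ fraction of the unrestricted optimum, and the explicit constant $b_n$ is tight for every $n$. Moreover, every profile of entry thresholds is, up to relabeling, the unique optimum of some objective of the form "total value minus convex search cost". We then show that every such profile is an equilibrium of an anonymous best contribution mechanism with a suitable noisy ranking, provided the net reward for rating is zero or sufficiently small. The equilibrium need not be unique. With three or more agents, perfect rankings cannot do the same, even with a separate prize for each rank. The implementation result extends to endogenous effort when rating earns no net reward, at least two agents are active, and marginal effort costs are small.

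## 1 Introduction

An online Q&A forum wants good answers, but it does not always want more answers, since each one lengthens the list a reader must search. Ghosh and Hummel [5] model this by letting the site owner's utility increase with the qualities of the contributions while depending arbitrarily on their number. They show that a contest with just two reward levels can implement the optimal outcome when quality is determined by expertise.

Optimality in [5] is measured among profiles in which all agents use the same strategy, and this can be a real restriction. Suppose a site has ten users and wants exactly five answers. Under any common strategy it gets five with probability at most $252/1024$. If five users always answer and the others never do, it gets five for certain. When quality also matters, the owner may want a finer division of labor, in which regulars answer most questions and others answer only those they know very well.

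Personal reward schedules could produce such behavior, but a contest posts one set of rules for everyone. Can a single prize, awarded without regard to identity, make identical users sort themselves into exactly the roles the owner wants? In [5], asymmetric equilibria are a defect of the mechanism, and ranking noise is useful only for eliciting effort. We show that the two together implement the unrestricted optimum, even when there is no effort to elicit.

**Our Contributions.** We work in the model of [5] (§2), beginning with agents who choose only whether to contribute.

We first describe the unrestricted optimum. It is attained by a profile of ability thresholds, and nothing more can be said in general: every threshold profile is the unique optimum, up to relabeling, for some additive value and convex search cost (Theorem 3.1). We then find the exact cost of symmetry (Theorem 3.2). For every nonnegative objective, some common threshold earns at least a fraction

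$$b_n=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad k=\lfloor n/2\rfloor,$$

of the optimum. The ten-user example is therefore a worst case, however intricately the objective depends on qualities. The proof rests on a sharp inequality of birthday-problem type.

We next turn to implementation. For $n\ge3$, none of the rank-order mechanisms of [5, §3.3] supports a profile of distinct interior thresholds (Theorem 3.3). In particular, no perfectly ranked contest does. In contrast, fix any noise distribution with a bounded, continuous, positive density, and let the designer choose the increasing scale on which quality is scored before noise is added. Then every threshold profile is an equilibrium of some anonymous best contribution mechanism, as long as the net reward for rating is zero or small enough (Theorem 3.4). With at least two active agents and no net reward for rating, the equilibrium can be made strict (Proposition 3.1). Under the same conditions, a smooth scale also elicits full effort if marginal effort costs are small (Theorem 4.1).

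### 1.1 Related Work

Ghosh and Hummel [5] construct asymmetric equilibria in which one agent always contributes and the others share a threshold. They do not ask which asymmetric profiles are optimal or implementable. Later work on contests with entry, including [6] and [7], studies symmetric equilibria. Letina, Liu and Netzer [12] design prizes and the contest success function together, as we do, but their goal is effort rather than a pattern of entry by privately informed agents.

The closest results concern auctions with participation costs. There, efficient entry cutoffs can be asymmetric, and a second-price auction has an efficient equilibrium ([13], [4]); see [14] for conditions under which asymmetric equilibria exist. Celik and Yilankaya [2] show that revenue-optimal cutoffs can be asymmetric and that, under some conditions, an anonymous second-price auction implements them. Deb and Pai [3] show that symmetric auctions with flexible payment rules can reproduce a wide range of discriminatory outcomes. The idea of obtaining an asymmetric optimum from anonymous rules thus comes from auction theory. Our setting has no bids and only two reward levels for contributors, and our result covers every cutoff profile, and hence every objective.

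Our bound on the cost of symmetry compares a randomly permuted product distribution with its i.i.d. counterpart. Han and Niles-Weed [8] write the likelihood ratio in such comparisons as a permanent and bound its second moment, whereas we need a pointwise bound. Lavi [11] determines the maximum permanent of a stochastic matrix of bounded rank. His extremal matrix for rank two is our worst case, but our matrices can have large rank. As in that work, we bound the permanent by an inductive expansion. Finally, Hoeffding [9] showed that a function of the *number* of successes in independent trials, for a given mean, is optimized using at most three distinct success probabilities. Theorem 3.1 shows that no such bound survives when qualities matter.

## 2 Model

There are $n\ge2$ agents. Agent $i$ privately learns her ability $a_i$. Abilities are independent draws from a distribution on $[0,1]$ whose CDF $F$ is continuous and strictly increasing, with $F(0)=0$. With *homogeneous effort*, a contribution costs $c_C>0$ and has quality $q_i=a_i$. We describe *endogenous effort* in §4.

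*Actions.* An agent may contribute, rate, or stay out. Staying out pays $0$. Rating pays a net reward $\rho=p_R-c_R\ge0$ if there is something to rate, and $0$ otherwise. The case $\rho=0$ includes sites without rating.

A *threshold profile* $t\in[0,1]^n$ has agent $i$ contribute exactly when $a_i\ge t_i$. By convention an agent with $t_i=1$ never contributes, and the other agents are called *active*. We write $x_i=F(t_i)$ for the probability that $i$ does not contribute. We identify strategies whose contribution decisions agree almost surely.

**Mechanisms.** The mechanism $\mathcal M_B(p_B,p_C)$ selects one contribution whenever there is one. Its author receives $p_B>0$ points and every other contributor receives $p_C=\alpha p_B$, where $\alpha\in[0,1)$.

**Definition 2.1.** *Fix a bounded, continuous, everywhere positive density $\phi$ on $\mathbb R$. Given a nondecreasing function $g$, the* noisy ranking with scale $g$ *selects the contribution with the largest score $g(q_i)+\epsilon_i$, where the $\epsilon_i$ are independent draws from $\phi$.*

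This ranking is anonymous. An agent's chance of winning weakly rises with her quality and falls when a rival is added. The ranking proposed in [5, §4] is the case $g(q)=q$. With standard Gumbel noise, the ranking is a raffle in which quality $q$ earns $\exp(g(q))$ tickets.

**Solution Concept.** We use Bayes–Nash equilibrium, without requiring symmetry. A mechanism *implements* a profile if that profile is one of its equilibria.

**Mechanism Designer's Objective.** The designer receives $V_m(q_1,\dots,q_m)$ from $m$ contributions with these qualities. Each $V_m$ is symmetric, continuous and nondecreasing, and the dependence on $m$ is unrestricted. We write $V$ for the realized utility and $M$ for the number of contributions. Let $\mathrm{OPT}$ be the largest value of $E[V]$ over all strategy profiles, ignoring incentives. Let $\mathrm{SYM}$ be the largest value over symmetric profiles, which is the benchmark of [5].

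## 3 Homogeneous Effort

We identify the profiles a designer may want in §3.1, compare them with symmetric profiles in §3.2, and implement them in §3.3.

### 3.1 Optimal Outcomes

The first lemma applies the argument of [5, Lemma 3.2] to one agent at a time.

**Lemma 3.1.** *Let $f$ be bounded and nondecreasing, and let $\sigma:[0,1]\to[0,1]$ satisfy $\int\sigma\,dF=1-F(\tau)$. Then*

$$\int_0^1 f\sigma\,dF\le\int_\tau^1 f\,dF. \tag{1}$$

*If $f$ is strictly increasing, equality requires $\sigma=\mathbf 1_{[\tau,1]}$ almost surely. Consequently $\mathrm{OPT}$ is attained by a threshold profile and $\mathrm{SYM}$ by a common threshold.*

*Proof.* The right side of (1) minus the left side equals $\int(f-f(\tau))(\mathbf 1_{[\tau,1]}-\sigma)\,dF$. The integrand is nonnegative, which gives the first two claims.

Now fix the strategies of all agents but $i$. The designer's expected gain from $i$'s contribution is nondecreasing in $a_i$. By (1), replacing $i$'s strategy with the threshold that has the same participation probability does not reduce $E[V]$. Doing this for each agent gives a threshold profile, which is symmetric if the original profile was. Since $E[V]$ is continuous in the thresholds, both maxima are attained. □

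One might hope that natural objectives call for only a few distinct thresholds. The next result rules this out.

**Theorem 3.1** (Every profile is optimal). *For every threshold profile $t$ there are a continuous, positive, strictly increasing function $v$ and an increasing convex function $S$ such that the objective*

$$V_m(q_1,\dots,q_m)=\sum_{k=1}^m v(q_k)-S(m)$$

*is maximized in expectation by $t$ and its relabelings, and by no other profile.*

*Proof.* For a vector $\lambda$ of participation probabilities, let $P_z(\lambda)=\prod_i(1+z\lambda_i)$. Put $\lambda_i^*=1-F(t_i)$ and

$$v(q)=\sum_{z=1}^n\frac{z}{1+z(1-F(q))},\qquad S(m)=\sum_{z=1}^n\frac{(1+z)^m}{P_z(\lambda^*)}.$$

These functions have the stated properties. Consider any profile with participation probabilities $\lambda$. Independence gives $E[(1+z)^M]=P_z(\lambda)$. By Lemma 3.1, the expected value of agent $i$'s contribution is at most

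$$\sum_{z=1}^n\int_0^{\lambda_i}\frac{z\,du}{1+zu}=\sum_{z=1}^n\ln(1+z\lambda_i),$$

with equality exactly when she uses a threshold. Hence

$$E[V]\le\sum_{z=1}^n\left(\ln P_z(\lambda)-\frac{P_z(\lambda)}{P_z(\lambda^*)}\right),$$

with equality exactly for threshold profiles.

The function $y\mapsto\ln y-y/y^*$ has its unique maximum at $y^*$. So the optimal profiles are the threshold profiles with $P_z(\lambda)=P_z(\lambda^*)$ for $z=1,\dots,n$. Both sides are polynomials in $z$ of degree at most $n$, and they also agree at $z=0$. They are therefore identical, and comparing their roots shows that $\lambda$ is a permutation of $\lambda^*$. □

A family of mechanisms that implements an optimal profile for every objective must therefore implement every threshold profile, up to relabeling.

### 3.2 The Cost of Symmetry

Let $\omega_j=j!/j^j$, with $\omega_0=1$. This is the probability that $j$ independent uniform draws from $j$ values are all different. Let

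$$b_{n,m}=\frac{\omega_n}{\omega_m\omega_{n-m}}=\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}.$$

The ratios $\gamma_j=\omega_{j-1}/\omega_j$ satisfy $\gamma_1=1$ and $\gamma_j=(1+\frac1{j-1})^{j-1}$ for $j\ge2$, so they increase with $j$. Since $b_{n,m+1}/b_{n,m}=\gamma_{m+1}/\gamma_{n-m}$, the smallest of the $b_{n,m}$ is $b_n=b_{n,\lfloor n/2\rfloor}$. Stirling's formula gives $b_n\sim\sqrt{2/(\pi n)}$.

We need the following inequality, which is proved in the appendix.

**Lemma 3.2.** *Let $X_1,\dots,X_j,Y_1,\dots,Y_l$ be independent random variables in $\{1,\dots,j+l\}$. Suppose each $X_k$ is uniform on an initial segment $\{1,\dots,r_k\}$, and the $Y$'s share an arbitrary common distribution. Then all $j+l$ variables are different with probability at most $\omega_j\omega_l$.*

**Theorem 3.2** (Cost of symmetry). *For every nonnegative objective, $\mathrm{SYM}\ge b_n\,\mathrm{OPT}$. For every $n$ and $F$, some nonnegative objective with $\mathrm{OPT}>0$ attains equality.*

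*Proof.* Take any threshold profile with $t_1\le\dots\le t_n$. Let $\bar x=\frac1n\sum_ix_i$ and $\bar t=F^{-1}(\bar x)$, so that the common threshold $\bar t$ yields the same expected number of contributions. We show that for each $m$,

$$b_{n,m}\,E_t[V\mathbf 1_{M=m}]\le E_{\bar t}[V\mathbf 1_{M=m}]. \tag{2}$$

Summing over $m$ and applying Lemma 3.1 then gives the bound. If $\bar x=0$ the two profiles coincide, so assume $\bar x>0$.

We have

$$E_t[V\mathbf 1_{M=m}]=\frac1{m!}\int_{[0,1]^m}V_m(q)\,h(q)\,dF(q_1)\cdots dF(q_m),$$

where

$$h(q)=\sum_{\iota}\ \prod_{k=1}^m\mathbf 1\{q_k\ge t_{\iota(k)}\}\prod_{i\notin\operatorname{im}\iota}x_i$$

and the sum runs over injections $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$.

Let $r(a)=|\{i:t_i\le a\}|$. The possible authors of a contribution of quality $q_k$ are agents $1,\dots,r(q_k)$. If some $r(q_k)$ is zero, then $h(q)=0$. Otherwise, independently draw $X_k$ uniformly from $\{1,\dots,r(q_k)\}$ for $k\le m$, and draw $Y_1,\dots,Y_{n-m}$ with $\Pr(Y=i)=x_i/(n\bar x)$. By Lemma 3.2,

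$$\frac{(n-m)!\,h(q)}{(n\bar x)^{n-m}\prod_kr(q_k)}=\Pr(\text{all $n$ draws differ})\le\omega_m\omega_{n-m}.$$

Using $n^n=n!/\omega_n$, we obtain in either case

$$\frac{b_{n,m}\,h(q)}{m!}\le\binom nm\bar x^{\,n-m}\prod_{k=1}^m\frac{r(q_k)}n.$$

Multiply by $V_m\ge0$ and integrate. The function $r/n$ takes values in $[0,1]$ and satisfies $\int(r/n)\,dF=1-\bar x$. Applying (1) in each coordinate in turn gives

$$b_{n,m}\,E_t[V\mathbf 1_{M=m}]\le\binom nm\bar x^{\,n-m}\int_{[\bar t,1]^m}V_m(q)\,dF(q_1)\cdots dF(q_m).$$

The right side is $E_{\bar t}[V\mathbf 1_{M=m}]$, which proves (2).

For tightness, let $k=\lfloor n/2\rfloor$ and $V=\mathbf 1_{M=k}$. Then $\mathrm{OPT}=1$, while $\mathrm{SYM}=\max_\lambda\binom nk\lambda^k(1-\lambda)^{n-k}=b_n$. □

### 3.3 Implementability

We start with the rank-order mechanisms of [5, §3.3]. These pay $p_k$ points for rank $k$, where $p_1\ge\dots\ge p_n$ and $p_1>p_n$. Contributions are ranked correctly with probability $\beta$ and uniformly at random otherwise. The class contains $\mathcal M_B$ with perfect rankings.

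**Theorem 3.3.** *Let $n\ge3$ and $0<t_1<t_2<t_3\le\dots\le t_n<1$. No such rank-order mechanism implements $t$, for any $\beta\in[0,1]$ and $\rho\ge0$.*

*Proof.* Let $U_i$ be agent $i$'s expected points from contributing at ability $t_i$. Let $R_i=\rho(1-\prod_{j\ne i}x_j)$ be her payoff from rating. Payoffs are continuous in ability, so equilibrium requires $U_i-c_C=R_i$ for all $i$.

Compare agent 1 at $t_1$ with agent 2 at $t_2$. In both situations, give the other member of the pair the same ability $z$, and keep the abilities of agents $3,\dots,n$ fixed. The two agents then face the same number of better rivals. The only difference is that agent 2 also faces one worse rival when $t_1\le z<t_2$. Writing $\bar p_m=(p_1+\dots+p_m)/m$, we get

$$U_1-U_2=(1-\beta)(x_2-x_1)\,E[\bar p_{L+1}-\bar p_{L+2}],$$

where $L$ counts the contributors among agents $3,\dots,n$. The variable $L$ takes each value in $\{0,\dots,n-2\}$ with positive probability, and $\bar p_m$ is nonincreasing and nonconstant. So $U_1\ge U_2$, strictly if $\beta<1$. Also $R_1\le R_2$, strictly if $\rho>0$. Equilibrium therefore forces $\beta=1$ and $\rho=0$, and hence $U_2=U_3=c_C$.

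With $\beta=1$, rival $j$ finishes ahead of agent $i$'s threshold type with probability $1-\max(x_i,x_j)$, independently across $j$. For agent 2 these probabilities are $1-x_2,\,1-x_3,\dots,1-x_n$. For agent 3 they are the same, except that $1-x_2$ becomes $1-x_3$. Thus

$$U_3-U_2=(x_3-x_2)\,E[p_{L+1}-p_{L+2}]>0,$$

a contradiction. □

The proof shows two opposing forces. An agent with a lower threshold submits worse work at the margin. She also faces less competition, because she does not compete against herself. We will balance these forces separately between each pair of adjacent thresholds, by choosing how much the scale rises there.

Fix a profile $t$ with at least one active agent. Let $\tau_1<\dots<\tau_K$ be its distinct thresholds below $1$, and put $\tau_{K+1}=1$. *Class $k$* consists of the agents with threshold $\tau_k$. Class $K+1$ may be empty.

Let $\mu_k=(\tau_k+\tau_{k+1})/2$. For each $k<K$, fix a nondecreasing function $\psi_k:[0,1]\to[0,1]$ with

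$$\psi_k=0\text{ on }[0,\mu_k],\qquad\psi_k<1\text{ on }[0,\tau_{k+1}),\qquad\psi_k=1\text{ on }[\tau_{k+1},1].$$

We use the scales

$$g(q)=\eta q+\sum_{k<K}\theta_k\psi_k(q),\qquad\eta\ge0,\quad\theta_k\ge0.$$

**Definition 3.1.** *$W_k(q)$ is the probability that a class $k$ agent wins with quality $q$ when all others follow $t$, and $w_k=W_k(\tau_k)$.*

Each $W_k$ is nondecreasing. Each $w_k$ is positive, since the noise has full support. It is also continuous in $(\theta,\eta)$, by bounded convergence, since scores tie with probability zero.

**Lemma 3.3.** *Let $\eta=0$. There is $\Theta>0$ such that for all $\theta\in[0,\Theta]^{K-1}$:*

1. *if $k<K$ and $\theta_k=0$, then $w_k>w_{k+1}$;*
2. *if $k<K$ and $\theta_k=\Theta$, then $w_k<w_{k+1}$;*
3. *if class $K+1$ is nonempty, then $w_K>w_{K+1}$.*

*Proof.* Choose an agent $i$ in class $k$ and an agent $i'$ in class $k+1$, taking $k=K$ for part 3.

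In parts 1 and 3 we have $g(\tau_k)=g(\tau_{k+1})$. Couple the situations of $i$ at $\tau_k$ and $i'$ at $\tau_{k+1}$ by giving them the same score, giving the other member of the pair the same ability $z$ and noise, and keeping all remaining agents fixed. Then $i'$ faces the same rival scores as $i$, plus one more when $\tau_k\le z<\tau_{k+1}$. With positive probability this extra rival is present and is the only one to beat her. Hence $w_k>w_{k+1}$.

For part 2, call a contribution *high* if its quality is at least $\tau_{k+1}$. Let

$$Q=\prod_{j\ne i,i'}F(\max(t_j,\tau_{k+1}))>0.$$

Each of $i$ and $i'$ faces no high rival with probability $QF(\tau_{k+1})$. Let $\theta_k\to\infty$, and let $\epsilon,\epsilon'$ be independent noise draws. The error bounds below do not depend on the other coordinates of $\theta$.

A high contribution exceeds $\tau_k$ on the scale $g$ by at least $\theta_k$. Therefore

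$$w_k\le QF(\tau_{k+1})+\Pr(\epsilon-\epsilon'\ge\theta_k)=QF(\tau_{k+1})+o(1).$$

For $q<\tau_{k+1}$ we have $g(\tau_{k+1})-g(q)\ge\theta_k(1-\psi_k(q))$. So the probability that $i'$, at her threshold, is beaten by a contribution that is not high is at most

$$(n-1)\int_{[0,\tau_{k+1})}\Pr\big(\epsilon-\epsilon'\ge\theta_k(1-\psi_k(q))\big)\,dF(q)=o(1).$$

Moreover, $g$ is constant on $[\tau_{k+1},\mu_{k+1}]$. If the only high rival of $i'$ is $i$, with ability in this interval, then $i'$ outscores $i$ with probability $1/2$. Consequently

$$w_{k+1}\ge QF(\tau_{k+1})+\frac Q2\big(F(\mu_{k+1})-F(\tau_{k+1})\big)-o(1).$$

The middle term is a positive constant, so any sufficiently large $\Theta$ works for all $k<K$. □

We also use the Poincaré–Miranda theorem (see [10]): if $D:[0,\Theta]^d\to\mathbb R^d$ is continuous, and each $D_k$ is nonpositive on the face $\theta_k=0$ and nonnegative on the face $\theta_k=\Theta$, then $D$ has a zero.

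**Theorem 3.4** (Implementation). *Fix $F$, $\phi$, $c_C$, a ratio $\alpha\in[0,1)$, and any threshold profile $t$. There is $\rho_0>0$ such that for every $\rho\in[0,\rho_0]$, some prize $p_B$ and some continuously differentiable scale $g$ with $g'>0$ make $t$ an equilibrium of $\mathcal M_B(p_B,\alpha p_B)$.*

*In particular, for every objective and all sufficiently small $\rho\ge0$, an anonymous best contribution mechanism attains $\mathrm{OPT}$ in equilibrium.*

*Proof.* If no agent is active, take $g(q)=q$ and $p_B<c_C$. Otherwise choose the $\psi_k$ to be continuously differentiable. Let $C_k$ be the probability that a class $k$ agent sees a contribution from someone else. Her gain from contributing quality $q$ instead of rating is

$$p_B\big(\alpha+(1-\alpha)W_k(q)\big)-c_C-\rho C_k. \tag{3}$$

At $q=\tau_k$, this vanishes when $p_B$ equals

$$B_k=\frac{c_C+\rho C_k}{\alpha+(1-\alpha)w_k}.$$

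Suppose first that $\eta=\rho=0$. By Lemma 3.3, for $k<K$ the difference $B_k-B_{k+1}$ is negative on the face $\theta_k=0$ and positive on the face $\theta_k=\Theta$. If class $K+1$ is nonempty, then $B_K<B_{K+1}$ on the whole cube. These are strict inequalities between continuous functions on compact sets, so they persist for all $\eta,\rho\in[0,\rho_0]$, for some $\rho_0>0$.

Fix such a $\rho$ and put $\eta=\rho_0$, so that $g'>0$. The Poincaré–Miranda theorem gives $\theta$ with $B_1=\dots=B_K$ (if $K=1$ there is nothing to solve). Let $p_B$ be this common value.

For $k\le K$, the gain (3) is nondecreasing in $q$ and zero at $\tau_k$, so the threshold $\tau_k$ is a best response. For class $K+1$ we have $p_B<B_{K+1}$, so the gain is negative even at $q=1$. Thus $t$ is an equilibrium. The last claim follows from Lemma 3.1. □

When $\rho=0$, the construction makes $w_1=\dots=w_K$, with $w_{K+1}$ smaller if it is defined. The same scale then works for every $c_C$ and $\alpha$, and only the prize needs adjusting.

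A continuous scale leaves the threshold types indifferent. Sorting contributions into a few grades removes this indifference.

**Proposition 3.1** (Strictness). *Let $\rho=0$, and let $t$ have at least two active agents. For every $\alpha\in[0,1)$, some prize and some nondecreasing step scale with at most $K+1$ values make every type of every agent prefer her prescribed contribution decision by a margin bounded away from zero.*

*Proof.* Take $\eta=0$ and $\psi_k=\mathbf 1_{[\tau_{k+1},1]}$. Lemma 3.3 and the Poincaré–Miranda theorem give $\theta$ with $w_1=\dots=w_K=w$. Part 1 of the lemma shows that every $\theta_k$ is positive. Lower $g$ by $1$ on $[0,\tau_1)$. No one contributes there, so the $w_k$ are unchanged.

For $k\le K$ we have $W_k(q)\ge w$ when $q\ge\tau_k$. When $q<\tau_k$ we have $g(q)<g(\tau_k)$, and a rival is present with positive probability, so $W_k(q)<w$. For inactive agents, $W_{K+1}(q)\le w_{K+1}<w$. Each $W_k$ takes finitely many values, so there is $w'\in(0,w)$ bounding the winning probability of every type that should not contribute. Choose $p_B$ so that $c_C/p_B$ lies strictly between $\alpha+(1-\alpha)w'$ and $\alpha+(1-\alpha)w$. □

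With this scale, the prescribed thresholds remain exact best responses after small changes in $c_C$ or $\rho$, or when rivals deviate with small probability.

*Example.* Take three agents, uniform abilities and $t=(\frac14,\frac12,\frac34)$, a profile that Theorem 3.3 excludes for rank-order mechanisms. Give qualities in the four quartiles $1,2,4,8$ raffle tickets, and set $p_B=2c_C$ and $p_C=\rho=0$. Contributing is then profitable exactly when the chance of winning exceeds $1/2$. To three decimals, these chances are as follows, so $t$ is an equilibrium.

| Agent | Just below her threshold | At her threshold |
|---|---|---|
| 1 | 0.456 | 0.516 |
| 2 | 0.420 | 0.536 |
| 3 | 0.472 | 0.609 |

*Rewards for rating.* The bound $\rho_0$ in Theorem 3.4 must depend on the profile. Take $n=2$, $0<t_1<t_2<1$, and any rule for selecting the winner. Agent 1 wins whenever she is alone, so her low types stay out only if

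$$p_C+(p_B-p_C)x_2-c_C\le\rho(1-x_2).$$

Agent 2 contributes only if $p_B-c_C\ge\rho(1-x_1)$. Together these give

$$\rho(x_2-x_1)\le(p_B-p_C)(1-x_2)\le(c_C+\rho)\frac{1-x_2}{x_2}.$$

For fixed $\rho>0$ and $t_1$, this fails as $t_2\to1$.

## 4 Endogenous Effort

Now let a contributor also choose an effort $e\in[0,1]$. She pays $c(e)$ and produces quality $q(a,e)$. Both functions are continuously differentiable, and $c$ is nondecreasing with $c(1)>0$. We assume that $q$ is strictly increasing in $a$ and that $\partial q/\partial e>0$ on $[0,1]^2$.

Raising effort never hurts the designer. By Lemma 3.1, $\mathrm{OPT}$ is therefore attained by a threshold profile in which all contributors choose $e=1$. Ghosh and Hummel [5, Theorem 4.4] observed that noise sustains full effort at a common threshold when marginal costs are small. Their observation combines with our construction.

**Theorem 4.1.** *Let $\rho=0$, and let $t$ have at least two active agents. There are a strictly increasing scale $g$ and a constant $\delta>0$, neither depending on $c$ or $\alpha$, with the following property. If*

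$$c'(e)\le(1-\alpha)\,\delta\,c(1)\quad\text{for all }e,$$

*then for some $p_B$, contributing according to $t$ with full effort is an equilibrium of $\mathcal M_B(p_B,\alpha p_B)$.*

*Proof.* The full-effort quality $q(a,1)$ has a continuous, strictly increasing CDF on $[q(0,1),q(1,1)]$. After an affine change of units, the proof of Theorem 3.4 gives a continuously differentiable scale on this interval with $g'>0$. Under it, all active agents win with the same probability $w$ at their thresholds, and inactive agents win with smaller probability at every ability. Extend $g$ linearly to lower qualities, keeping its derivative continuous. Set

$$p_B=\frac{c(1)}{\alpha+(1-\alpha)w}\ge c(1).$$

Let $Z_i$ be the highest score among $i$'s rivals under the proposed profile, with $Z_i=-\infty$ if there are none. Her winning probability $\Pi_i(y)$ at quality $y$ has derivative

$$\Pi_i'(y)=g'(y)\,E\big[\phi(Z_i-g(y))\,\mathbf 1_{Z_i>-\infty}\big].$$

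This is continuous because $\phi$ is bounded and continuous. It is positive because $i$ has an active rival. By compactness,

$$\delta=\min_{i,a,e}\ \Pi_i'(q(a,e))\,\frac{\partial q}{\partial e}(a,e)>0.$$

The derivative of any contributor's payoff with respect to effort is at least $(1-\alpha)p_B\delta-c'(e)\ge0$. So full effort is optimal for every type that contributes, including types that deviate by contributing. The remaining decision is the homogeneous effort decision with $c_C=c(1)$, for which the thresholds $t$ are best responses. □

Restrictions of both kinds are unavoidable. A sole active agent wins regardless of her effort, so she will not exert any if $c$ is strictly increasing. As for costs, full effort requires $p_B\ge c(1)$. An agent with $t_i>0$ can contribute with no effort and win whenever she is alone. With $\rho=0$, deterring this requires $c(0)\ge c(1)\prod_{j\ne i}x_j$ under any ranking.

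## 5 Discussion

Requiring a common strategy can cost a designer with a nonnegative objective a factor of $1/b_n\sim\sqrt{\pi n/2}$, and no more. With homogeneous effort and a sufficiently small net reward for rating, an anonymous best contribution mechanism recovers the whole loss. The prize sets the overall level of participation, and the scale on which quality is scored sustains the differences between agents.

This does not give unique implementation. Anonymity makes every relabeling of an equilibrium an equilibrium, and the continuous scales of Theorem 3.4 also admit a symmetric equilibrium [5, Lemma 3.1]. Agents must therefore coordinate on their roles. The site can suggest roles without recording or enforcing them, and can assign them at random so that all users are treated equally in advance. We have not shown that users would find these roles unaided. Our construction also uses knowledge of $F$ and control over the scoring scale, and we leave open how much of the gap can be recovered without them.

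## References

[1] L. M. Brègman. Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady*, 1973.

[2] G. Celik and O. Yilankaya. Optimal auctions with simultaneous and costly participation. *The B.E. Journal of Theoretical Economics*, 2009.

[3] R. Deb and M. M. Pai. Discrimination via symmetric auctions. *American Economic Journal: Microeconomics*, 2017.

[4] J.-A. Espín-Sánchez and Á. Parra. Efficiency in second-price auctions with participation costs. Working paper, 2022.

[5] A. Ghosh and P. Hummel. Implementing optimal outcomes in social computing: A game-theoretic approach. arXiv:1202.3480, 2012.

[6] A. Ghosh and R. Kleinberg. Behavioral mechanism design: Optimal contests for simple agents. arXiv:1406.1790, 2014.

[7] A. Ghosh and P. McAfee. Crowdsourcing with endogenous entry. arXiv:1202.4997, 2012.

[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

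[9] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.

[10] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.

[11] Y. Lavi. The maximum permanent of a stochastic matrix of bounded rank. arXiv:2609.27911, 2026.

[12] I. Letina, S. Liu, and N. Netzer. Optimal contest design: Tuning the heat. *Journal of Economic Theory*, 2023.

[13] M. Stegeman. Participation costs and efficient auctions. *Journal of Economic Theory*, 1996.

[14] G. Tan and O. Yilankaya. Equilibria in second price auctions with participation costs. *Journal of Economic Theory*, 2006.

## A The Birthday Inequality

Lemma 3.2 holds with equality when the $X$'s are uniform on the first $j$ values and the $Y$'s are uniform on the last $l$. If every $r_k\ge j$ and the $Y$'s are uniform on at least $l$ values, it follows from Brègman's permanent inequality [1]. We need arbitrary segments and an arbitrary law for the $Y$'s, so we argue directly.

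*Proof of Lemma 3.2.* We induct on $N=j+l$. The claim is trivial for $N\le1$, so let $N\ge2$. Let $i\le j$ be the number of indices $k$ with $r_k=N$.

If the $N$ variables are all different, exactly one of them equals $N$. Condition on the event that a specified variable equals $N$ and no other does. The remaining variables are then independent and satisfy the hypotheses of the lemma on $\{1,\dots,N-1\}$. By induction, they are all different with probability at most $\omega_{j-1}\omega_l=\gamma_j\omega_j\omega_l$ if the specified variable is an $X$, and at most $\omega_j\omega_{l-1}=\gamma_l\omega_j\omega_l$ if it is a $Y$.

Let $R$ be the probability that all $N$ variables differ, divided by $\omega_j\omega_l$. We must show that $R\le1$.

*Case $l=0$.* Here $j=N$ and

$$R\le\frac iN\Big(1-\frac1N\Big)^{i-1}\gamma_N.$$

The right side is nondecreasing over the integers $0\le i\le N$, and it equals $1$ at $i=N$.

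*Case $l\ge1$.* Let $\xi=\Pr(Y_1=N)$ and $y=l\xi$. Then

$$R\le\Big(1-\frac1N\Big)^i\left[\frac{i\gamma_j}{N-1}(1-\xi)^l+y\,\gamma_l(1-\xi)^{l-1}\right],$$

where the first term in brackets is absent if $i=0$. We have $(1-\xi)^l\le\mathrm e^{-y}$. We also have $\gamma_l(1-\xi)^{l-1}\le\mathrm e^{1-y}$. For $l\ge2$ this holds because the left side equals $(1+\frac{1-y}{l-1})^{l-1}$, and for $l=1$ it holds because $y\le1$.

Put $u=i\gamma_j/(\mathrm e(N-1))$, with $u=0$ if $i=0$. Since $z\le\mathrm e^{z-1}$ for all $z$,

$$R\le\Big(1-\frac1N\Big)^i(u+y)\,\mathrm e^{1-y}\le\Big(1-\frac1N\Big)^i\mathrm e^{u}.$$

It remains to check that $u\le i\ln\frac N{N-1}$. We may assume $i\ge1$, so that $1\le j\le N-1$. Expanding the logarithm gives

$$\ln\gamma_j=1-\sum_{k\ge1}\frac1{k(k+1)j^k}\le1-\frac1{2j},$$

and the identity also holds at $j=1$, where both sides are $0$. Hence

$$\frac{\gamma_j}{\mathrm e}\le\mathrm e^{-1/(2j)}\le\frac{2j}{2j+1}\le\frac{2(N-1)}{2N-1}.$$

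By convexity of $1/z$,

$$u\le\frac{i}{N-\frac12}\le i\int_{N-1}^N\frac{dz}z=i\ln\frac N{N-1}.$$

Therefore $R\le1$, which completes the induction. □
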